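# Sparsity and Generalization of Thresholded Spectral Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Thresholded spectral algorithms produce functions made of few empirical features. We ask whether this sparsity is by itself a reason for generalization. For the usual evaluation of the output, the answer is no. When the regression function lies outside the hypothesis space, a single empirical feature can overfit as much as a whole cluster of features, although it is computed without labels. We determine the resulting worst-case learning rates exactly. Thresholding alone is polynomially suboptimal even with oracle tuning, and no monotone rule chosen independently of the sample adapts to smoothness. The answer becomes yes if the query point is included when the features are computed and the thresholds are slightly raised. For every kernel and every distribution with bounded outputs, the expected test and training errors then differ by at most a constant times the expected sparsity divided by the sample size. This yields minimax rates and a distribution-free sparsity oracle inequality with leading constant one.

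**Key words and phrases.** Learning theory; empirical features; soft thresholding; misspecification; oracle inequality.

**AMS Subject Classification Numbers.** 68Q32, 62G08, 62H25.

## 1 Introduction and Main Results

Let $X$ be a compact metric space. Let $\mathbf z=\{(x_j,y_j)\}_{j=1}^m$ be an independent sample from an unknown probability measure $\rho$ on $X\times[-1,1]$ with regression function $f_\rho$. The test error and training error of a function $f$ are
$$\mathcal E(f)=\int (f(x)-y)^2d\rho,\qquad \mathcal E_{\mathbf z}(f)=\frac1m\sum_{j=1}^m(f(x_j)-y_j)^2 .$$
Let $K$ be a Mercer kernel with reproducing kernel Hilbert space $\mathcal H_K$. Write $K_x=K(x,\cdot)$ and $\kappa=\sup_x\sqrt{K(x,x)}$. The integral operator on $\mathcal H_K$ and its empirical version are
$$L_K=\int K_x\otimes K_x\,d\rho,\qquad L_K^{\mathbf x}=\frac1m\sum_{j=1}^m K_{x_j}\otimes K_{x_j}.$$

Spectral algorithms [2] regularize by applying a filter to $L_K^{\mathbf x}$. The eigenfunctions of this operator, called empirical features, were used for learning in [3], and sparse penalties on their coefficients were studied in [12, 13]. Guo, Xiang, Guo and Zhou [14] combined a filter with soft thresholding. Under a regularity condition on $f_\rho$, they proved that the output has few nonzero coefficients and that it is accurate. Silin and Fan [22] analyzed a closely related family for linear models with independent noise.

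We ask whether the first conclusion explains the second: *does a combination of few empirical features with small training error have small test error?* For a dictionary fixed in advance this is a standard principle. Empirical features are computed without labels, so one might expect it to persist.

The question does not arise in [12, 13, 14, 22], where $f_\rho\in\mathcal H_K$. The residual is then centered given the inputs, and its coefficient on every normalized feature is $O(\sqrt{\log m/m})$ [14, Lemma 2.1]. The theory of unthresholded algorithms needs no such assumption, since it compares the output with the best element of $\mathcal H_K$ [2, 6, 16]. We work in this more general setting. Moscovich and Rosset [18] showed, for other procedures, that label-free preprocessing can bias error estimates. We know of no study of its effect on the learning rates of thresholding.

Let $\{(\lambda_i^{\mathbf x},\phi_i^{\mathbf x})\}$ be orthonormal eigenpairs of $L_K^{\mathbf x}$, chosen as a measurable function of this operator. For $\lambda_i^{\mathbf x}>0$ put
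$$\psi_i^{\mathbf x}=\frac{\phi_i^{\mathbf x}}{\sqrt{\lambda_i^{\mathbf x}}},\qquad \hat y_i=\frac1m\sum_{j=1}^m y_j\psi_i^{\mathbf x}(x_j).$$
The functions $\psi_i^{\mathbf x}$ are orthonormal for the empirical measure. Let $S_t(v)=\operatorname{sgn}(v)(|v|-t)_+$.

**Definition 1.1** (Thresholding rules). *A rule is a pair $(h,t)$ of measurable functions on $(0,\infty)$ with $|h|\le b$ and $t\ge0$. Its output is*
$$f_{\mathbf z}=\sum_{i:\lambda_i^{\mathbf x}>0} h(\lambda_i^{\mathbf x})\,S_{t(\lambda_i^{\mathbf x})}(\hat y_i)\,\psi_i^{\mathbf x},\tag{1}$$
*and its sparsity $s(\mathbf z)$ is the number of nonzero terms. The rule is monotone if $0\le h\le1$, $h$ is nondecreasing and $t$ is nonincreasing.*

The algorithm of [14] with filter $g_\lambda$ and threshold $\gamma$ has $h(\sigma)=\sigma g_\lambda(\sigma)$ and $t(\sigma)=\gamma/(2\sqrt\sigma)$. We write $f_{\mathbf z,\lambda,\gamma}$ for its output with the Tikhonov filter, for which $h(\sigma)=\sigma/(\sigma+\lambda)$. Thus $f_{\mathbf z,0,\gamma}$ is the $\ell^1$ scheme of [13], and $f_{\mathbf z,\lambda,0}$ is regularized least squares. The natural canonical thresholding of [22] has $h\equiv1$ and constant $t$.

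Fix $\alpha>1$ and $D,R>0$. For $r\ge0$, let $\mathcal P_r$ be the set of measures $\rho$ such that the eigenvalues $\lambda_i$ of $L_K$ and some minimizer $f_{\mathcal H}$ of $\mathcal E$ over $\mathcal H_K$ satisfy
$$\lambda_i\le Di^{-\alpha},\qquad f_{\mathcal H}=L_K^ru_\rho,\qquad \|u_\rho\|_K\le R.\tag{2}$$
Let $\mathcal P_\infty$ be the subset where $f_{\mathcal H}=0$. With $\pi$ the projection onto $[-1,1]$, put
$$\beta=\alpha(2r+1),\qquad \mathcal D(f)=\mathcal E(\pi f)-\mathcal E(f_{\mathcal H}).$$
Since $\mathcal E(\pi f)\le\mathcal E(f)$, lower bounds on $\mathcal D$ also hold without projection. The minimax rate under (2) is $m^{-\beta/(\beta+1)}$, and filters of sufficient qualification attain it [4, 6, 16].

Our upper bounds hold for every kernel. Our lower bounds hold for one kernel $K_*$, which depends only on $\alpha$ and $D$ and is constructed in Section 3. As usual, the worst measure depends on $m$. The positive constants $c,C$ do not depend on $m$ or $\rho$, and statements containing them are for all sufficiently large $m$.

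The first result answers the question for algorithm (1).

**Theorem 1.2.** *Let $r\geq0$, $k=m^{1/(\beta+1)}$, $\gamma=(mk^\alpha)^{-1/2}$ and $f_{\mathbf z}=f_{\mathbf z,0,\gamma}$. For every $\rho\in\mathcal P_r$,*
$$\mathbb E\,s(\mathbf z)\le Ck,\qquad \mathbb E\,\mathcal E_{\mathbf z}(f_{\mathbf z})-\mathcal E(f_{\mathcal H})\le C\frac km.\tag{3}$$
*Nevertheless, for $K=K_*$,*
$$\sup_{\rho\in\mathcal P_\infty}\mathbb E\,\mathcal D(f_{\mathbf z})\ge c\min\Big\{1,\frac{k^{\alpha/(\alpha-1)}}m\Big\}.\tag{4}$$

Better tuning does not remove the loss, even if the parameters may depend on both $\mathbf z$ and $\rho$.

**Theorem 1.3.** *Let $K=K_*$ and*
$$\theta_1=\frac{\beta}{\beta+1+1/\alpha},\qquad\theta_2=\max\Big\{\theta_1,\frac{2\alpha}{2\alpha+1}\Big\}.$$
*For $r\ge0$,*
$$cm^{-\theta_1}\le\sup_{\mathcal P_r}\mathbb E\inf_{\gamma\ge0}\mathcal D(f_{\mathbf z,0,\gamma})\le\inf_{\gamma\ge0}\sup_{\mathcal P_r}\mathbb E\,\mathcal D(f_{\mathbf z,0,\gamma})\le Cm^{-\theta_1}.\tag{5}$$
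*For $r\ge1/2$,*
$$cm^{-\theta_2}\le\sup_{\mathcal P_r}\mathbb E\inf_{\lambda,\gamma\ge0}\mathcal D(f_{\mathbf z,\lambda,\gamma})\le\inf_{\lambda,\gamma\ge0}\sup_{\mathcal P_r}\mathbb E\,\mathcal D(f_{\mathbf z,\lambda,\gamma})\le Cm^{-\theta_2}.\tag{6}$$

So the threshold cannot replace the filter. It improves on the saturation rate $m^{-2\alpha/(2\alpha+1)}$ of regularized least squares exactly when $r>\frac12+\frac1\alpha$.

In a fixed basis, one threshold is nearly optimal for all degrees of smoothness [7]. This property is lost as well.

**Theorem 1.4.** *Let $K=K_*$ and $r\ge0$. For each $m$ take a monotone rule, possibly random but independent of $\mathbf z$. Suppose that*
$$\sup_{\mathcal P_r}\mathbb E\,\mathcal D(f_{\mathbf z})\le\Lambda_m m^{-\beta/(\beta+1)},\qquad 1\le\Lambda_m=m^{o(1)}.$$
*Then*
$$\sup_{\mathcal P_\infty}\mathbb E\,\mathcal D(f_{\mathbf z})\ge c\Lambda_m^{-1/\beta}m^{-\beta/(\beta+1)}.$$
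*Moreover, the rules with $h\equiv1$ and constant $t$ satisfy $\sup_{\mathcal P_r}\mathbb E\inf_{t\ge0}\mathcal D(f_{\mathbf z})\ge c$.*

These failures can all be repaired by changing how the output is evaluated at a new point.

**Definition 1.5** (Augmented evaluation). *Let $n=m+1$. For $x\in X$, put $\mathbf x'=(x_1,\dots,x_m,x)$ and $t_i(x)=t(\lambda_i^{\mathbf x'})+|\psi_i^{\mathbf x'}(x)|/n$. Define*
$$f_{\mathbf z}^+(x)=\pi\bigg(\sum_{i:\lambda_i^{\mathbf x'}>0}h(\lambda_i^{\mathbf x'})\,S_{t_i(x)}\Big(\frac1n\sum_{j=1}^my_j\psi_i^{\mathbf x'}(x_j)\Big)\psi_i^{\mathbf x'}(x)\bigg).\tag{7}$$

The raised threshold keeps a feature only if (1) would keep it whatever the label of $x$. Below, $\mathbf z'$ denotes a sample of size $n$ with inputs $\mathbf x'$.

**Theorem 1.6.** *For every kernel, every $\rho$, every rule and every $m$,*
$$\big|\mathbb E\,\mathcal E(f_{\mathbf z}^+)-\mathbb E\,\mathcal E_{\mathbf z'}(\pi f_{\mathbf z'})\big|\le\frac{8b\,\mathbb E\,s(\mathbf z')}n.\tag{8}$$
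*In particular, the rule of Theorem 1.2 satisfies $\sup_{\mathcal P_r}\mathbb E\,\mathcal D(f_{\mathbf z}^+)\le Cm^{-\beta/(\beta+1)}$.*

Randomizing the threshold gives an algorithm without tuning parameters. Let $\mathcal N(\lambda)=\sum_i\lambda_i/(\lambda_i+\lambda)$, and let $\|\mathbf c\|_0$ count the nonzero entries of $\mathbf c$.

**Theorem 1.7.** *Let $h\equiv1$ and $t^2\equiv\frac8n\max\{0,\log(n\omega)\}$, where $\omega$ is uniform on $(0,1)$ and independent of $\mathbf z$. For every kernel, every $\rho$ and every $m$,*
$$\mathbb E\,\mathcal E(f_{\mathbf z}^+)\le\mathbb E\min_{\mathbf c}\Big\{\mathcal E_{\mathbf z'}\Big(\sum_ic_i\psi_i^{\mathbf x'}\Big)+\frac{8\log n}n\|\mathbf c\|_0\Big\}+\frac8n.\tag{9}$$
*Consequently,*
$$\mathbb E\,\mathcal E(f_{\mathbf z}^+)\le\inf_{\lambda>0,\,f\in\mathcal H_K}\Big\{\mathcal E(f)+\lambda\|f\|_K^2+\frac{8\mathcal N(\lambda)\log n}n\Big\}+\frac8n.\tag{10}$$
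*For all $\alpha>1$ and $r\ge0$, this rule has $\mathbb E\,\mathcal D(f_{\mathbf z}^+)\le C(\log m/m)^{\beta/(\beta+1)}$ on $\mathcal P_r$, and $\mathbb E\,\mathcal D(f_{\mathbf z}^+)\le8/n$ on $\mathcal P_\infty$.*

**Remark 1.8.** For $r>1/2$, Theorem 1.5 of [14] gives the slower squared-error rate $m^{-(1-1/\beta)}$ up to logarithms. It assumes $f_\rho=f_{\mathcal H}$, so our lower bounds do not contradict it. The gains here have a cost. Our upper bounds are in expectation, $f_{\mathbf z}^+$ need not lie in $\mathcal H_K$, and each query needs the eigenpairs of an $n\times n$ Gram matrix.

**Remark 1.9.** Adding the query point to the design is an idea from linear prediction [1, 10, 24], and we use the leave-one-out argument as in [10]. See [11, 21] for recent leave-one-out bounds. Exponential weighting with design-dependent priors gives distribution-free sparsity bounds of the same order as (9) [20]. What is new in (9) is that soft thresholding suffices, without aggregation. Inequality (8) is a random-design counterpart, free of any noise model, of the Gaussian formula that identifies the degrees of freedom of soft thresholding with its expected sparsity [8]. The random threshold plays a role similar to the perturbation in [15].

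Section 2 gives the decompositions needed for the upper bounds. Section 3 constructs the overfitting feature. Section 4 states a general lower bound and proves the theorems above.

## 2 Error Decomposition

In this section we write $\mu_i$, $\phi_i$, $\psi_i$ for the empirical eigenvalues and features of the sample at hand, and $t_i=t(\mu_i)$.

### 2.1 Leave-one-out decomposition

**Proposition 2.1.** *Let $\mathbf z'$ be any $n$ points of $X\times[-1,1]$, and let $\mathbf z^j$ be $\mathbf z'$ without its $j$-th point. Then*
$$\Big|\frac1n\sum_{j=1}^n\big(f^+_{\mathbf z^j}(x_j)-y_j\big)^2-\mathcal E_{\mathbf z'}(\pi f_{\mathbf z'})\Big|\le\frac{8b\,s(\mathbf z')}n.$$

*Proof.* All the predictions $f^+_{\mathbf z^j}(x_j)$ use the features of $\mathbf x'$. Put $d_{ij}=\psi_i(x_j)/n$. Where $f_{\mathbf z'}(x_j)$ has the factor $S_{t_i}(\hat y_i)$, formula (7) has $S_{t_i+|d_{ij}|}(\hat y_i-y_jd_{ij})$.

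If $|\hat y_i|\le t_i$, both factors vanish, because $|y_j|\le1$. Otherwise they differ by at most $2|d_{ij}|$, because $S_t(v)$ is 1-Lipschitz in each variable. With $I$ the set of nonzero terms of $f_{\mathbf z'}$, we obtain
$$|f^+_{\mathbf z^j}(x_j)-\pi f_{\mathbf z'}(x_j)|\le\frac{2b}n\sum_{i\in I}\psi_i(x_j)^2.$$
The square loss is 4-Lipschitz on $[-1,1]$. Average over $j$ and use $\frac1n\sum_j\psi_i(x_j)^2=1$. □

We also need a formula for the training error when $h\equiv1$. Let $e_0=\frac1m\sum_jy_j^2-\sum_i\hat y_i^2$. Orthonormality gives
$$\mathcal E_{\mathbf z}(f_{\mathbf z})=e_0+\sum_i\min\{\hat y_i^2,t_i^2\}=\min_{\mathbf c}\Big\{\mathcal E_{\mathbf z}\Big(\sum_ic_i\psi_i\Big)+\sum_{i:c_i\ne0}t_i^2\Big\}.\tag{11}$$

### 2.2 Analysis for sparsity and training error

Let $\rho\in\mathcal P_r$, so that $\mathcal N(\lambda)\le C\lambda^{-1/\alpha}$. Put
$$\zeta=\frac1m\sum_j(y_j-f_{\mathcal H}(x_j))K_{x_j},\qquad \mathcal A_\lambda=\lambda^{2r+1}+\frac{\lambda^{-1/\alpha}}m.$$
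Then $\|\zeta\|_K\le C$, and $\mathbb E\zeta=0$ because $f_{\mathcal H}$ minimizes $\mathcal E$. Also
$$\sqrt{\mu_i}\,\hat y_i=\langle L_K^{\mathbf x}f_{\mathcal H}+\zeta,\phi_i\rangle.\tag{12}$$
Call $\lambda$ *admissible* if $m^{\nu-1}\le\lambda\le m^{-\nu}$, where $\nu>0$ is fixed. All values used in Section 4 are admissible for some $\nu$ depending only on $\alpha$ and $r$.

**Lemma 2.2.** *For admissible $\lambda$ there is an event $\Omega_\lambda$ of probability at least $1-3m^{-2}$ on which*
$$L_K+\lambda\preceq2(L_K^{\mathbf x}+\lambda),\qquad\|(L_K^{\mathbf x}+\lambda)^{-1/2}\zeta\|_K^2\le C_0\frac{\lambda^{-1/\alpha}}m.$$

*Proof.* We use two standard inequalities for averages of $m$ independent copies of a random element. In both, $u\ge1$.

First, let $Z$ be a self-adjoint Hilbert–Schmidt operator with $\|Z\|\le B$ and $\mathbb EZ^2\preceq V$. Put $g=\log(2e\operatorname{tr}V/\|V\|)$. With probability at least $1-2e^{-u}$,
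$$\|\bar Z-\mathbb EZ\|\le C\big(\sqrt{\|V\|ug/m}+Bug/m\big);$$
see [17] and [9, Appendix A].

Second, let $\xi$ be a centered Hilbert-valued variable with $\|\xi\|\le B$ and $\mathbb E\langle\xi,v\rangle^2\le\sigma^2\|v\|^2$ for all $v$. By [5], with probability at least $1-e^{-u}$,
$$\|\bar\xi\|\le C\big(\sqrt{(\mathbb E\|\xi\|^2+\sigma^2u)/m}+Bu/m\big).$$

Take $u=2\log m$ and $T=(L_K+\lambda)^{-1/2}$. The first claim is trivial if $\|L_K\|\le\lambda$. Otherwise take $Z=TK_x\otimes TK_x$, $B=\kappa^2/\lambda$ and $V=BL_KT^2$. Then $\operatorname{tr}V/\|V\|\le2\mathcal N(\lambda)$, and $m\lambda\ge m^\nu$ gives $\|T(L_K^{\mathbf x}-L_K)T\|\le1/2$. This proves the first claim.

Next take $\xi=(y-f_{\mathcal H}(x))TK_x$. Here $B\le C/\sqrt\lambda$, $\sigma\le C$ and $\mathbb E\|\xi\|^2\le C\mathcal N(\lambda)$. Admissibility gives $\|T\zeta\|_K^2\le C\lambda^{-1/\alpha}/m$. Together with the first claim, this proves the second. □

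Let $d_\lambda=\#\{i:\mu_i>\lambda\}$, and let $Q_\lambda$ be the spectral projection of $L_K^{\mathbf x}$ onto $[0,\lambda]$.

**Lemma 2.3.** *For admissible $\lambda$, we have $\mathbb E\,d_\lambda\le C\lambda^{-1/\alpha}$. Each of the quantities*
$$\lambda\,\mathbb E\|Q_\lambda f_{\mathcal H}\|_K^2,\qquad\lambda^{-1}\mathbb E\|Q_\lambda\zeta\|_K^2,\qquad\mathbb E\,\mathcal E_{\mathbf z}(f_{\mathcal H}-Q_\lambda f_{\mathcal H})-\mathcal E(f_{\mathcal H})$$
*is at most $C\mathcal A_\lambda$.*

*Proof.* The function $\sigma/(\sigma+\lambda)$ is operator concave, so
$$\mathbb E\sum_i\frac{\mu_i}{\mu_i+\lambda}\le\mathcal N(\lambda).\tag{13}$$
Hence $\mathbb E\,d_\lambda\le2\mathcal N(\lambda)$.

Let $P$ be the spectral projection of $L_K$ onto $(2\lambda,\infty)$. Then $\|(I-P)f_{\mathcal H}\|_K\le(2\lambda)^rR$. For $v$ in the range of $P$,
$$Q_\lambda v=Q_\lambda(L_K-L_K^{\mathbf x})L_K^{-1}v+L_K^{\mathbf x}Q_\lambda L_K^{-1}v.$$
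Iterate this identity. The remainder decreases geometrically, so
$$\|Q_\lambda Pf_{\mathcal H}\|_K\le\sum_{j\ge0}\lambda^j\|(L_K-L_K^{\mathbf x})L_K^{-j-1}Pf_{\mathcal H}\|_K.$$
For fixed $v$ we have $\mathbb E\|(L_K-L_K^{\mathbf x})v\|_K^2\le\kappa^2\|L_K^{1/2}v\|_K^2/m$. Minkowski's inequality now gives
$$\big(\mathbb E\|Q_\lambda Pf_{\mathcal H}\|_K^2\big)^{1/2}\le\frac{2\kappa\|f_{\mathcal H}\|_K}{\sqrt{2\lambda m}}.$$
This bounds the first quantity.

For the second, use $\|Q_\lambda\zeta\|_K^2\le2\lambda\|(L_K^{\mathbf x}+\lambda)^{-1/2}\zeta\|_K^2$ on $\Omega_\lambda$, and $\|\zeta\|_K\le C$ elsewhere.

For the third, put $v=Q_\lambda f_{\mathcal H}$ and take expectations in
$$\mathcal E_{\mathbf z}(f_{\mathcal H}-v)-\mathcal E_{\mathbf z}(f_{\mathcal H})=2\langle\zeta,v\rangle+\langle L_K^{\mathbf x}v,v\rangle\le\lambda^{-1}\|Q_\lambda\zeta\|_K^2+2\lambda\|v\|_K^2.\qquad\square$$

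**Proposition 2.4.** *For admissible $\lambda$ and $\gamma>0$, the output $f_{\mathbf z}=f_{\mathbf z,0,\gamma}$ satisfies*
$$\mathbb E\,s(\mathbf z)\le C\Big(\lambda^{-1/\alpha}+\frac{\lambda\mathcal A_\lambda}{\gamma^2}\Big),\qquad\mathbb E\,\mathcal E_{\mathbf z}(f_{\mathbf z})-\mathcal E(f_{\mathcal H})\le C\big(\mathcal A_\lambda+\gamma^2\lambda^{-1-1/\alpha}\big).$$

*Proof.* A feature is selected when the modulus of (12) exceeds $\gamma/2$. Therefore
$$s(\mathbf z)\le d_\lambda+8\gamma^{-2}\big(\lambda^2\|Q_\lambda f_{\mathcal H}\|_K^2+\|Q_\lambda\zeta\|_K^2\big).$$
By (11), $\mathcal E_{\mathbf z}(f_{\mathbf z})\le\mathcal E_{\mathbf z}(f_{\mathcal H}-Q_\lambda f_{\mathcal H})+d_\lambda\gamma^2/(4\lambda)$. Apply Lemma 2.3 to both bounds. □

### 2.3 Decomposition for the test error

For $f\in\mathcal H_K$ we have $\mathcal D(f)\le\|L_K^{1/2}(f-f_{\mathcal H})\|_K^2$. Since also $\mathcal D(f)\le4$, the exceptional event in Lemma 2.2 contributes only $O(m^{-2})$ below.

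**Proposition 2.5.** *Let $\tau\le\lambda$ be admissible and let $\gamma^2=8C_0\tau^{1-1/\alpha}/m$. Then*
$$\mathbb E\,\mathcal D(f_{\mathbf z,0,\gamma})\le C\Big(\frac{\tau^{-1/\alpha}}m+\lambda^{2r+1}+\gamma^2\lambda^{-1-1/\alpha}\Big).\tag{14}$$
*If $r\ge1/2$, then also*
$$\mathbb E\,\mathcal D(f_{\mathbf z,\lambda,0})\le C\big(\lambda^2+\lambda^{-1/\alpha}/m\big).\tag{15}$$

*Proof.* Let $c_i$, $f_i$, $\zeta_i$ be the coefficients of $f_{\mathbf z,0,\gamma}$, $f_{\mathcal H}$, $\zeta$ in a complete eigenbasis $\{\phi_i\}$. By (12), $c_i=S_{\gamma/2}(\mu_if_i+\zeta_i)/\mu_i$ if $\mu_i>0$, and $c_i=0$ otherwise.

Work on $\Omega_\tau$. If $\mu_i\le\tau$, Lemma 2.2 gives $|\zeta_i|\le\gamma/2$, so $c_i$ lies between $0$ and $f_i$. If $\mu_i>\tau$, we use
$$\mu_i|c_i-f_i|\le|\zeta_i|+\min\{\mu_i|f_i|,\gamma/2\}.$$
It follows that
$$\begin{aligned}\mathcal D(f_{\mathbf z,0,\gamma})&\le2\sum_i(\mu_i+\tau)(c_i-f_i)^2\\&\le4\tau\sum_{\mu_i\le\tau}f_i^2+8\sum_{\mu_i>\tau}\Big(\frac{\zeta_i^2}{\mu_i}+\min\Big\{\mu_if_i^2,\frac{\gamma^2}{4\mu_i}\Big\}\Big)\\&\le16C_0\frac{\tau^{-1/\alpha}}m+8\lambda\|Q_\lambda f_{\mathcal H}\|_K^2+\frac{2\gamma^2d_\lambda}\lambda.\end{aligned}$$
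Lemma 2.3 gives (14).

Bound (15) is classical [6]. To derive it here, write
$$f_{\mathbf z,\lambda,0}-f_{\mathcal H}=(L_K^{\mathbf x}+\lambda)^{-1}(\zeta-\lambda f_{\mathcal H}),$$
where $f_{\mathcal H}=L_K^{1/2}v$ with $\|v\|_K\le C$. On $\Omega_\lambda$, use $\|L_K^{1/2}(L_K^{\mathbf x}+\lambda)^{-1/2}\|^2\le2$ and the second bound of Lemma 2.2. □

## 3 Analysis of the Overfitting Feature

We place one eigenvalue above a cluster of $N$ equal eigenvalues, at relative distance of order $\sqrt{N/m}$. This is the scale of the phase transition in spiked covariance models [19]. The leading empirical feature then tilts toward the cluster by an angle of order one. We choose the labels so that their spurious correlation with the cluster points in the direction of this tilt.

### 3.1 The kernel and the measures

Let $\varepsilon=D/(2\cdot3^\alpha)$. Let $q_j$ be proportional to $j^{-(\alpha+1)/2}$, with $\sum_jq_j=1/2$. Take scale factors $\tau_j,\tau_j'\in[\varepsilon j^{-\alpha},2\varepsilon j^{-\alpha}]$. In the Hilbert space $\ell^2\oplus\bigoplus_{N\ge1}\mathbb R^{N+1}$, consider the *atoms* and *blocks*
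$$x^{(j)}=\sqrt{\tau_j'/q_j}\;e_j\in\ell^2,\qquad X_N=\big\{\sqrt{\tau_N}\,(1,w):w\in\{0\}\cup\{\pm\sqrt2\}^N\big\}\subset\mathbb R^{N+1}.$$
These pieces are finite, and they tend to the origin because $\alpha>1$. Together with the origin they form a compact set $X$. Let $K_*$ be the linear kernel on $X$.

The pieces lie in orthogonal subspaces, so $L_K^{\mathbf x}$ is block diagonal. The positive eigenvalues that one piece can produce, over all samples of all sizes, form a countable set proportional to its scale factor. Choose the scale factors successively so that these sets are disjoint. Every empirical feature with positive eigenvalue is then supported on a single piece.

Our measures depend on integers $k,N$, a gap $0<\delta\le1/4$, and amplitudes
$$0\le a_0\le c_1,\qquad0\le a\le c_1k^{-(\beta+1)/2}.\tag{16}$$

- The atom $x^{(j)}$ has mass $q_j$ and a deterministic label. The label is $a_0$ for $j=1$, it is $a/\sqrt{q_j}$ for $160k<j\le161k$, and it is $0$ otherwise.
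- The block $X_N$ has mass $1/2$. Conditionally on this block, $w$ is uniform on $\{\pm\sqrt2\}^N$ with probability $p=(1-\delta)/2$, and $w=0$ otherwise. The label is $y=\mathbf 1_{\{w\ne0\}}-p$.

Write $\mathbb E_N$ for expectation conditional on the block, and put $\Phi=(1,w)$. Then
$$\mathbb E_N\Phi\Phi^T=\operatorname{diag}(1,(1-\delta)I_N),\qquad\mathbb E_N\,y\Phi=0,\qquad yw=(1-p)w.\tag{17}$$

**Lemma 3.1.** *If $c_1$ is small enough, these measures belong to $\mathcal P_r$. They belong to $\mathcal P_\infty$ when $a_0=a=0$.*

*Proof.* The positive eigenvalues of $L_K$ are the $\tau_j'$ together with $N+1$ values not exceeding $\tau_N$. At most $3(2\varepsilon/\sigma)^{1/\alpha}$ of them are at least $\sigma$. Hence $\varepsilon i^{-\alpha}\le\lambda_i\le Di^{-\alpha}$.

By (17), we may take for $f_{\mathcal H}$ the function that vanishes on the blocks and equals the labels on the atoms. Thus
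$$\|u_\rho\|_K^2=q_1a_0^2(\tau_1')^{-2r-1}+\sum_{160k<j\le161k}a^2(\tau_j')^{-2r-1}\le Cc_1^2.$$
The squared labels on the atoms are at most $Cc_1^2$, since $(\alpha+1)/2\le\beta+1$. □

### 3.2 The leading feature of a block

Let $\ell$ be the number of sample points in $X_N$. A bar denotes the average over these points. Put
$$\Sigma=\overline{\Phi\Phi^T}=\begin{pmatrix}1&\bar w^T\\\bar w&W\end{pmatrix},\qquad v=\overline{y\Phi}=(\bar y,(1-p)\bar w).$$
A normalized eigenpair $(\mu,u)$ of $\Sigma$ with $\mu>0$ gives an empirical feature for which, on $X_N$,
$$\lambda_i^{\mathbf x}=\frac\ell m\tau_N\mu,\qquad\hat y_i=\sqrt{\frac\ell{m\mu}}\,\langle v,u\rangle,\qquad\hat y_i\psi_i^{\mathbf x}=\frac{\langle v,u\rangle}\mu\langle u,\Phi\rangle.\tag{18}$$

Let $\Xi=(\Phi,y)$ and $\Delta=\|\overline{\Xi\Xi^T}-\mathbb E_N\Xi\Xi^T\|$. The sub-Gaussian norm of $\Xi$ is bounded by an absolute constant. By [23, Remark 5.40], conditionally on $\ell$, for every $\xi\geq0$ we have
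$$\Delta\le C\Big(\sqrt{\frac{N+\xi}\ell}+\frac{N+\xi}\ell\Big)\tag{19}$$
with probability at least $1-2e^{-\xi}$, where $C$ is absolute. We now set
$$\delta=C_1\sqrt{N/m}.$$
By (19) with $\xi=3$, the absolute constant $C_1$ can be chosen so that $\Delta\le\delta/4$ has conditional probability at least $0.9$ whenever $\ell\ge m/4$.

From here on $N_0\le N\le c_3m$, where $N_0$ is a large absolute constant and $c_3$ is a small one. In particular $\delta\le1/4$. Put $\sigma_j=\varepsilon j^{-\alpha}/4$ and $c_2=1/(72C_1)$.

**Proposition 3.2.** *The event*
$$U_1=\Big\{\ell\ge\frac m4,\quad\Delta\le\frac\delta4,\quad|\bar w|^2\ge\frac N{2\ell},\quad|\bar y|\le\frac2{\sqrt\ell}\Big\}$$
*has probability at least $0.7$. On $U_1$, the leading feature of the block satisfies*
$$\lambda_i^{\mathbf x}\ge\sigma_N,\qquad|\hat y_i|\ge2c_2\sqrt{N/m}.$$

*Proof.* Hoeffding's inequality gives $\mathbb P(\ell<m/4)\le e^{-m/8}$. Condition on $\ell\ge m/4$. The mean of $|\bar w|^2$ is $(1-\delta)N/\ell\ge3N/(4\ell)$. In
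$$\ell^2|\bar w|^2=\sum_j|w_j|^2+2\sum_{j<j'}\langle w_j,w_{j'}\rangle$$
the summands are uncorrelated, with $\operatorname{Var}|w_j|^2\le N^2$ and $\mathbb E\langle w_j,w_{j'}\rangle^2\le N$. By Chebyshev's inequality, the third condition fails with probability at most $16/\ell+32/N\le0.1$. The fourth fails with probability at most $1/16$. This proves the probability bound.

Let $(\mu,u)$ be a leading eigenpair of $\Sigma$, with $u=(u_0,u')$ and $u_0\ge0$. On $U_1$ we have $1\le\mu\le1+\delta/4$, and therefore
$$\tfrac34\delta\preceq\mu-W\preceq\tfrac32\delta.$$
The eigenvalue equation gives $u'=u_0(\mu-W)^{-1}\bar w$. Since $|\bar w|\le\delta/4$, we get $|u'|\le u_0/3$ and so $u_0\ge0.9$. It follows that
$$\begin{aligned}\langle v,u\rangle&=u_0\big(\bar y+(1-p)\bar w^T(\mu-W)^{-1}\bar w\big)\\&\ge u_0\Big(\frac N{6\ell\delta}-\frac2{\sqrt\ell}\Big)\ge u_0\Big(\frac{\sqrt{N/m}}{6C_1}-\frac4{\sqrt m}\Big)\ge\frac{\sqrt{N/m}}{12C_1},\end{aligned}$$
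if $N_0$ is large enough. Now use (18) and $\sqrt{\ell/(m\mu)}\ge1/3$. □

On $U_1$, the sum of $\hat y_i^2$ over the whole block is $O(N/m)$. Thus one feature carries a fixed fraction of the spurious correlation of all $N+1$.

### 3.3 Error caused by this feature

A monotone rule multiplies $\hat y_i\psi_i^{\mathbf x}$ by
$$\vartheta_i=h(\lambda_i^{\mathbf x})\big(1-t(\lambda_i^{\mathbf x})/|\hat y_i|\big)_+\in[0,1],$$
where $\vartheta_i=0$ if $\hat y_i=0$. The error splits as
$$\mathcal D(f_{\mathbf z})=\sum_jq_j\big(\pi f_{\mathbf z}(x^{(j)})-f_{\mathcal H}(x^{(j)})\big)^2+\tfrac12\mathbb E_N\big[(\pi f_{\mathbf z}-y)^2-y^2\big]=:I_1+I_2.\tag{20}$$

**Proposition 3.3.** *There is an event $V\supset U_1$ of probability at least $1-3e^{-c_3m}$ on which $I_2\ge0$ for every monotone rule. On $U_1$, every monotone rule with*
$$h(\sigma_N)\ge1/2\quad\text{and}\quad t(\sigma_N)\le c_2\sqrt{N/m}\tag{21}$$
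*satisfies $I_2\ge c_2^2N/(64m)$.*

*Proof.* Let $V=\{\ell\ge m/4,\ \Delta\le\eta\}$, where $\eta\le1/16$ is an absolute constant fixed below. If $c_3$ is small enough in terms of $\eta$, then $U_1\subset V$, and (19) with $\xi=c_3m$ gives the probability bound.

On $V$ we have $\Sigma\succeq1/2$ and $|v|\le\eta$. By (18), $f=f_{\mathbf z}$ equals $\langle g,\Phi\rangle$ on the block, where
$$g=\sum_{(\mu,u)}\vartheta_u\,\mu^{-1}\langle v,u\rangle u,\qquad|g|\le2\eta.$$
Pointwise, $(\pi f)^2\ge f^2-f^4$ and $|f-\pi f|\le f^4$. Since $\mathbb E_N\,yf=0$ and $\Phi$ is sub-Gaussian,
$$2I_2\ge\mathbb E_Nf^2-3\mathbb E_Nf^4\ge\tfrac34|g|^2-C|g|^4\ge\tfrac12|g|^2,$$
provided $\eta$ is small enough.

On $U_1$, condition (21), monotonicity and Proposition 3.2 give $\vartheta_i\ge1/4$ for the leading feature. Since $1\le\mu\le2$, formula (18) yields $|g|\ge|\hat y_i|/8\ge c_2\sqrt{N/m}/4$. □

## 4 Proof of the Main Results

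All our lower bounds come from the following general result. It says that a rule strict enough to reject the overfitting feature also rejects true signal.

**Theorem 4.1.** *Let $\rho$ be one of the measures of Section 3, with $N_0\le N\le c_3m$ and amplitudes satisfying (16). There are events $U\subset V$ with $\mathbb P(U)\ge1/2$ and $\mathbb P(V)\ge1-3e^{-c_3m}$ such that the following holds simultaneously for all monotone rules. On $V$, $\mathcal D(f_{\mathbf z})\ge0$. On $U$:*

(a) *if (21) holds, then $\mathcal D(f_{\mathbf z})\ge c_2^2N/(64m)$;*

(b) *if $h(\sigma_k)\le1/2$ or $t(\sigma_k)\ge5a$, then $\mathcal D(f_{\mathbf z})\ge ka^2/8$;*

(c) *in all cases, $\mathcal D(f_{\mathbf z})\ge q_1a_0^2(1-h(\kappa^2))^2$.*

*Proof.* Let $m_j$ be the number of sample points at $x^{(j)}$. Call $j\in(160k,161k]$ regular if $m_j\le20mq_j$. Applying Markov's inequality twice, at least $k/2$ indices are regular with probability at least $0.9$. Let $U$ be the intersection of this event with $U_1$.

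Since $I_1\ge0$ in (20), Proposition 3.3 gives the claim on $V$ and part (a). It remains to bound $I_1$.

If $m_j=0$, then $f_{\mathbf z}(x^{(j)})=0$. Otherwise the atom carries one feature, with eigenvalue $m_j\tau_j'/(mq_j)$ and $|\hat y_i|=\sqrt{m_j/m}\,f_{\mathcal H}(x^{(j)})$. In this case $f_{\mathbf z}(x^{(j)})=\vartheta_if_{\mathcal H}(x^{(j)})$.

For regular $j$, the eigenvalue is at most $40\varepsilon(160k)^{-\alpha}\le\sigma_k$, and $|\hat y_i|\le5a$. Under the hypothesis of (b), monotonicity gives $\vartheta_i\le1/2$. Each regular index then contributes at least $a^2/4$ to $I_1$, which proves (b).

For $j=1$ the eigenvalue is at most $\kappa^2$, so $\vartheta_i\le h(\kappa^2)$. This proves (c). □

We always have $\mathcal D\ge-1$. Hence a lower bound $B>0$ on $U$ gives the lower bound $B/2-3e^{-c_3m}$ in expectation. The exponential term is negligible in each use below.

*Proof of Theorem 1.2.* Apply Proposition 2.4 with $\lambda=k^{-\alpha}$. Then $\gamma^2=\lambda/m$ and $\mathcal A_\lambda=2k/m$, which gives (3).

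For (4), take $a_0=a=0$ and
$$N=\big\lfloor\min\{c_3m,\ (\varepsilon c_2^2k^\alpha)^{1/(\alpha-1)}\}\big\rfloor.$$
Then $t(\sigma_N)^2=N^\alpha/(\varepsilon mk^\alpha)\le c_2^2N/m$, so Theorem 4.1(a) applies. □

*Proof of Theorem 1.3.* For the upper bounds, let $k=m^{1/(\beta+1+1/\alpha)}$, $\lambda=k^{-\alpha}$ and $\tau=k^{-\alpha-1}$. These values are admissible because $\beta\ge\alpha$. All three terms in (14) are of order $k^{-\beta}=m^{-\theta_1}$. Bound (15) with $\lambda=m^{-\alpha/(2\alpha+1)}$ gives the other exponent in $\theta_2$.

For the lower bounds, let $\theta=\theta_1$ in (5) and $\theta=\theta_2$ in (6). Use Theorem 4.1 with
$$k=\lceil m^{\theta/\beta}\rceil,\qquad N=\lceil m^{1-\theta}\rceil,\qquad a_0=c_1,\qquad a=c_4k^{-(\beta+1)/2},$$
where $c_4=\min\{c_1,2^{-\alpha/2}c_2/5\}$. The inequality $\theta\ge\theta_1$ is equivalent to $(\alpha+1)\theta/\beta\ge\alpha(1-\theta)$. Thus
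$$k^{\alpha+1}\ge(N/2)^\alpha,\qquad N/m\ge m^{-\theta}\ge k^{-\beta}.\tag{22}$$
Work on $U$, and let the parameters $\lambda,\gamma$ of the algorithm be arbitrary.

*Case 1: $\lambda>\sigma_N$.* This occurs only in (6). Part (c) gives $\mathcal D\ge cN^{-2\alpha}\ge cm^{-\theta}$, since $\theta\ge2\alpha/(2\alpha+1)$.

*Case 2: $\lambda\le\sigma_N$ and $t(\sigma_N)\le c_2\sqrt{N/m}$.* Then (21) holds, and part (a) gives $\mathcal D\ge cm^{-\theta}$.

*Case 3: $t(\sigma_N)>c_2\sqrt{N/m}$.* By (22),
$$t(\sigma_k)^2=(k/N)^\alpha t(\sigma_N)^2\ge2^{-\alpha}c_2^2k^{-\beta-1}\ge25a^2.$$
Part (b) gives $\mathcal D\ge ck^{-\beta}\ge cm^{-\theta}$.

Hence the infimum over the parameters is at least $cm^{-\theta}$ on $U$. □

*Proof of Theorem 1.4.* Take
$$k=N=\lfloor c_5\Lambda_m^{-1/\beta}m^{1/(\beta+1)}\rfloor,\qquad a_0=0,\qquad a=c_1N^{-(\beta+1)/2}.$$
Since $N^{\beta+2}/m\to\infty$, we have $5a\le c_2\sqrt{N/m}$. A rule that violates (21) therefore satisfies the hypothesis of Theorem 4.1(b).

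Suppose that (21) fails with probability at least $1/2$. Since the rule is independent of the sample,
$$\mathbb E\,\mathcal D(f_{\mathbf z})\ge c_1^2N^{-\beta}/32-3e^{-c_3m}.$$
For small $c_5$ this contradicts the assumed bound on $\mathcal P_r$. So (21) holds with probability at least $1/2$. Theorem 4.1(a), now with $a_0=a=0$, gives a measure in $\mathcal P_\infty$ with $\mathbb E\,\mathcal D(f_{\mathbf z})\ge cN/m$. This is the first claim.

For the second, take $N=\lfloor c_3m\rfloor$, $k=1$, $a_0=0$ and $a=\min\{c_1,c_2\sqrt{c_3/2}/5\}$. Every constant $t$ satisfies the hypothesis of (a) or of (b). Both lower bounds are then of constant order. □

*Proof of Theorem 1.6.* The point $(x_j,y_j)$ is independent of $\mathbf z^j$, so each leave-one-out loss in Proposition 2.1 has expectation $\mathbb E\,\mathcal E(f_{\mathbf z}^+)$. This proves (8).

Proposition 2.4, applied at sample size $n$ with $\lambda=k^{-\alpha}$, shows that (3) also holds for $\mathbf z'$. Since $\mathcal E_{\mathbf z'}(\pi f)\le\mathcal E_{\mathbf z'}(f)$, the rate follows from (8). □

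*Proof of Theorem 1.7.* All empirical quantities now refer to $\mathbf z'$. Put $T=\max\{0,\log(n\omega)\}$ and $v_i=n\hat y_i^2/8$. By (8) and (11),
$$\mathbb E\,\mathcal E(f_{\mathbf z}^+)\le\mathbb E\Big[e_0+\frac8n\sum_i\big(\min\{v_i,T\}+\mathbf 1_{\{T<v_i\}}\big)\Big].$$
For $v>0$ we have $\mathbb P(T<v)=\min\{1,e^v/n\}$. With $v_*=\min\{v,\log n\}$, this gives
$$\mathbb E\min\{v,T\}+\mathbb P(T<v)=\int_0^{v_*}\Big(1-\frac{e^u}n\Big)du+\frac{e^{v_*}}n=v_*+\frac1n.$$
For $v=0$ the left side is zero. There are at most $n$ features, so
$$\mathbb E\,\mathcal E(f_{\mathbf z}^+)\le\mathbb E\Big[e_0+\sum_i\min\Big\{\hat y_i^2,\frac{8\log n}n\Big\}\Big]+\frac8n.\tag{23}$$
By (11), this is (9).

Next bound each minimum in (23) by the convex combination
$$\frac\lambda{\mu_i+\lambda}\hat y_i^2+\frac{\mu_i}{\mu_i+\lambda}\cdot\frac{8\log n}n.$$
Inequality (10) follows from (13) and the identity
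$$e_0+\sum_i\frac\lambda{\mu_i+\lambda}\hat y_i^2=\min_{f\in\mathcal H_K}\big\{\mathcal E_{\mathbf z'}(f)+\lambda\|f\|_K^2\big\}.$$

Finally, for $\rho\in\mathcal P_r$, use the coefficients of $f_{\mathcal H}-Q_\lambda f_{\mathcal H}$ in (9). Lemma 2.3 gives
$$\mathbb E\,\mathcal D(f_{\mathbf z}^+)\le C\big(\lambda^{2r+1}+\lambda^{-1/\alpha}\log n/n\big).$$
The choice $\lambda=(\log n/n)^{\alpha/(\beta+1)}$ yields the stated rate. For $\rho\in\mathcal P_\infty$, take $\mathbf c=0$ in (9). □
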